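\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\V{\mathcal{V}}
\def\rank{\operatorname{rank}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\LARGE \bf Polynomial-time isolation of doubly linked malicious nodes\\in MIMO Multi-hop Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a MIMO Multi-hop Control Network (MCN), relay nodes carry the actuation and sensing streams of an LTI plant. We consider noise-free MCNs with known initial state in which up to $r$ unknown relays collude, each adding one arbitrary signal to all the streams it routes. For every plant and routing we give a randomized design of public link filters that leave the nominal loop unchanged. With these filters, the attackers and their signals are recovered in polynomial time and with polynomial delay whenever they are doubly linked, that is, whenever two streams can be selected for each attacker so that all selected streams act independently on the outputs. No weaker condition on the attackers' routes alone suffices, for any linear periodic filters. With $1+1/s$ independent streams per attacker in place of two, we confine the attack in polynomial time to fewer than $(s+1)r$ suspects, which is of optimal order in the worst case.
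\end{abstract}

\section{Introduction}

A wireless control loop relies on many relay nodes, and any of them may be compromised. The controller sees only its own commands and the measurements that come back. To remove the malicious relays, it has to identify them from these end-to-end data.

D'Innocenzo, Di Benedetto and Smarra \cite{DDS} studied this Fault Detection and Isolation (FDI) problem for Multi-hop Control Networks (MCNs), in which each input and output component travels on its own stream. Assuming that a faulty node adds the same signal to all its streams, they proved that a bank of observers for a \emph{given} set of $r$ nodes generically exists if and only if these nodes are joined to the outputs by $r$ disjoint paths. In operation, however, the set is not given. With $N$ relays the direct approach examines about $N^r$ sets, and identification of sparse attacks is NP-hard in general \cite{PDB,MMST}. Since the network is a designed object, one may ask whether it can be configured so that this search is unnecessary, without changing the plant, the routes or the traffic.

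\textbf{Paper contribution:} We show that it can, if each attacker has two disjoint paths instead of one. We keep the fault model of \cite{DDS}, and assume exact data and a known initial state. Each relay passes its data through a stable filter, which its receivers undo. No packet and no latency is added, and the nominal dynamics are unchanged. An injected signal crosses only the second filter, and so acquires an echo that is specific to the relay. The filters are drawn at random once and are then public: the attackers may know them, coordinate, and choose any signals. We prove the following for every plant and routing.

(1) A deterministic polynomial-time algorithm reconstructs, with polynomial delay, every attack by a doubly linked set of at most $r$ relays (Theorem~\ref{thExact}). Nothing is assumed about the routes of the other relays. If the attackers have twins that route the same streams, double linking is also necessary, for all linear periodic filters and with unlimited computation (Proposition~\ref{propTwins}).

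(2) If every group of $k$ attackers routes at least $(1+1/s)k$ independent streams, one rank test per relay gives a cluster of fewer than $(s+1)r$ suspects, which contains each attacker after a polynomial delay (Theorem~\ref{thCluster}). For $s=r$ a single spare stream per group is enough. In the worst case this size is optimal up to a factor of three (Proposition~\ref{propCluster}).

(3) With no spare stream, it is NP-hard to decide whether the data are explained by $r$ linked relays, whichever filters are used (Proposition~\ref{propHard}).

\textbf{Related work:} Conditions under which attackers can be identified in principle are given in \cite{DDS,DSD15,DSD16} for MCNs and in \cite{SH,PDB} for other linear networks. Efficient methods with worst-case guarantees rely on additional structure. Convex relaxation needs a null space property \cite{FTD}, and the algorithm of \cite{MMST} for sensor attacks needs each eigenvalue to be observed by $2r+1$ sensors. The closest result is the network Reed--Solomon code of Yao, Jaggi and Chen \cite{YJC}, which locates $r$ adversarial errors in polynomial time. It imposes a Vandermonde signature on every link, and for this uses $2r$ outgoing links at every node. For sparse patterns, the decoders of expander codes need expansion by more than half the degree \cite{SS,Vid}. We need expansion by a factor of two, whatever the degrees, and only on subsets of the attacked set. An arbitrary dynamic plant may also lie between the attackers and the controller. The price is the memory of the filters.

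Several ingredients have precedents. A filter followed by its inverse is used in multiplicative watermarking \cite{FT}, with secret parameters. Metzner and Kapturowski \cite{MK} decode any interleaved code by linear algebra when the errors are linearly independent, a property that colluding nodes can avoid. Our test adapts the main step in the decoding of low rank parity check codes \cite{GMRZ}, which intersects scaled copies of the span of the syndrome. The proof of Lemma~\ref{lemCodes} follows the idea of correct test sequences \cite{HS}. What we add is a worst-case bound on the number of honest relays that a coalition can incriminate, and a procedure that clears them without search.

\textbf{Notation:} A signal $f(0),f(1),\ldots$ is identified with the formal series $\sum_k f(k)z^{-k}$. We write $\RR[\zeta]$ and $\RR(\zeta)$ for polynomials and rational functions in $\zeta$. The degree of a polynomial matrix is the largest degree of its entries. Ranks and spans of such matrices are taken over the rational functions. For power series in $\zeta$, $f\equiv_K f'$ means that the coefficients of $\zeta^k$ agree for all $k<K$; this always holds if $K\le0$. Given matrices $M_v$, we denote by $M_S$ the matrix with block columns $M_v$, $v\in S$. Vectors of signals are stacked accordingly.

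\section{MCN model}\label{secModel}

We recall the model of \cite{DDS}, with time measured in frames.

\begin{definition}
An MCN consists of a plant $\mathcal P(z)=C(zI-A)^{-1}B$ with $n$ states, $m$ inputs and $\ell$ outputs, together with $m$ \emph{actuation streams} from the controller to the actuators and $\ell$ \emph{sensing streams} from the sensors to the controller. Each stream has an acyclic routing graph, link weights and a periodic schedule. Once per frame, each node forwards on each of its streams the weighted sum of what it received on that stream. The controller, sensors and actuators are trusted. The other nodes are called \emph{relays} and form a set $\V$ of size $N$.
\end{definition}

\textbf{Nominal MCN:} The transfer matrix from the commands $u$ to the received measurements $y$ is $\mathcal O\mathcal P\mathcal R$. Here $\mathcal R$ and $\mathcal O$ are diagonal, and their diagonal entries are nonzero polynomials in $z^{-1}$.

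\textbf{Faulty MCN:} A signal $w_{v,i}$ that relay $v$ adds to stream $i$ reaches the end of that stream through a polynomial $\mathcal F_{v,i}$ in $z^{-1}$. Let $\phi(v)$ be the set of streams with $\mathcal F_{v,i}\ne0$, and let $w_v=(w_{v,i})_{i\in\phi(v)}$. The controller knows the initial state and its commands, so it can compute the output $y^0$ of the attack-free model. With $\chi=\det(I-z^{-1}A)$, the \emph{residual} is
\begin{equation}\label{eqResidual}
e=\chi\,(y-y^0)=\sum_{v\in\V}H_vw_v .
\end{equation}
Column $i$ of $H_v$ is $\chi\mathcal F_{v,i}$ times the corresponding column of $\mathcal O\mathcal P$ for an actuation stream, or of $I_\ell$ for a sensing stream. Thus $H_v$ is polynomial in $z^{-1}$. We fix a bound $\delta\ge1$ on the degrees of the $H_v$; the sum of $n$ and the largest delays in the two networks will do. Equation \eqref{eqResidual} holds for any control law.

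\begin{assumption}\label{assCommon}
A malicious relay $v$ adds the same signal $f_v$ to its transmissions on all its streams.
\end{assumption}

This is Assumption 1 of \cite{DDS}, and it is in force throughout. An \emph{attack} is any family $(f_v)_{v\in\V}$ of real signals. Its \emph{support} is the set of relays with $f_v\neq0$.

\begin{definition}
Let $\rho(J)=\rank H_J$. A set $S\subseteq\V$ is \emph{$c$-linked} if $\rho(J)\ge c|J|$ for all $J\subseteq S$. We say \emph{linked} for $c=1$ and \emph{doubly linked} for $c=2$.
\end{definition}

The number $\rho(J)$ is the rank of the columns of $[\mathcal P\;\;I_\ell]$ that correspond to streams routed by $J$. By Rado's theorem \cite{Oxley}, $S$ is linked (doubly linked) exactly when one stream (two streams) can be selected for each relay so that all the selected columns are independent. For a generic structured plant, independence means that there are vertex disjoint paths to the outputs \cite{DCW}. In that case being linked is the condition of \cite{DDS}, and being doubly linked asks for two paths per relay. Our results do not require a generic plant.

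\begin{example}
For relays of the sensing network, $\rho(J)$ is the number of streams routed by $J$. Three relays with streams $\{1,2,3\}$, $\{3,4,5\}$, $\{5,6,1\}$ are doubly linked. Three relays with streams $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ are $\frac43$-linked but not doubly linked.
\end{example}

Sections \ref{secFilters}--\ref{secFDI} use only the form \eqref{eqResidual} and the degree bound. They therefore cover unknown disturbances that enter $e$ through a polynomial matrix $D$: multiply $e$ by a polynomial basis of the left kernel of $D$, and define $H_v$, $\delta$ and $\rho$ from the result.

\section{MCN with echo filters}\label{secFilters}

To each relay $v$ and stream $i\in\phi(v)$ we attach a linear causal filter $g_{v,i}$ with a causal inverse, both initially at rest. Instead of its usual weighted sum $\xi$, the relay transmits $g_{v,i}^{-1}\xi$. Every receiver of this sequence applies $g_{v,i}$ to it and then proceeds as before. Without an attack the receiver obtains $\xi$ in the usual time slot, so the nominal MCN is unchanged. Under attack the relay transmits $g_{v,i}^{-1}\xi+f_v$, and the receiver obtains $\xi+g_{v,i}f_v$. Hence \eqref{eqResidual} holds with
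\begin{equation}\label{eqInjection}
w_{v,i}=g_{v,i}f_v .
\end{equation}

Fix a period $s\ge1$ and put $\zeta=z^{-s}$. Every scalar or vector signal has a unique decomposition $f=\sum_{j=0}^{s-1}z^{-j}f^{(j)}(\zeta)$. Its \emph{lift} $\hat f$ is the stack of $f^{(0)},\ldots,f^{(s-1)}$. Theorem~\ref{thExact} uses only $s=1$, where $\hat f=f$ and the filters below are time-invariant.

\begin{definition}\label{defEcho}
\emph{Echo filters} of period $s$ and length $d$ are given by
\begin{equation}\label{eqEcho}
g_{v,i}f=a_{v,i}f+b_{v,i}\,(T_v\hat f),\qquad b_{v,i}=\sum_{j=0}^{s-1}b_{v,i,j}z^{-j}.
\end{equation}
The \emph{gains} satisfy $1\le a_{v,i}\le2$ and $0\le b_{v,i,j}\le 1/(2sd)$. The \emph{code} $T_v$ is a row of $s$ polynomials, each of the form $\sum_{k=1}^d\sigma_k\zeta^k$ with $\sigma_k=\pm1$.
\end{definition}

The second term in \eqref{eqEcho} depends only on the previous $s(d+1)$ samples and has $\ell_\infty$ gain at most $1/2$. So $g_{v,i}$ has gain at most $5/2$, and it has a causal inverse of gain at most $2$.

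Let $a_v$ and $b_v$ be the columns with entries $a_{v,i}$ and $b_{v,i}$. Let $G_v$ be the $s\ell\times(s+1)$ matrix whose columns are the lifts of
\begin{equation}\label{eqColumns}
H_va_v,\quad z^{-1}H_va_v,\quad\ldots,\quad z^{-(s-1)}H_va_v,\quad H_vb_v .
\end{equation}
Its degree in $\zeta$ is at most $\lceil\delta/s\rceil\le\delta$. Define
\[
\psi_v=\begin{bmatrix}\hat f_v\\T_v\hat f_v\end{bmatrix},\qquad
h_v=G_v\begin{bmatrix}I_s\\T_v\end{bmatrix}.
\]
By \eqref{eqResidual}--\eqref{eqEcho}, an attack with support in $S$ gives
\begin{equation}\label{eqLifted}
\hat e=G_S\psi_S=h_S\hat f_S,\qquad [\,T_v\;\;{-1}\,]\,\psi_v=0 .
\end{equation}
The matrix $G_S$ has low degree, while the codes will be long. No choice of $f_v$ avoids the second identity in \eqref{eqLifted}, and our test will look for it in the residual.

\section{Design of the echo filters}\label{secDesign}

Given the bound $r\geq1$ on the number of attackers, put
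\begin{gather*}
Q=(s+1)r,\qquad \nu=Q\delta,\qquad \mu=\nu+\delta,\\
\kappa=(s+1)Q^2(\mu+1),\qquad \Delta=Q(d+\mu).
\end{gather*}

\begin{definition}\label{defAdmissible}
Echo filters are \emph{admissible} if the following hold.

(A1) Let $J$ be a set of $q\le Q$ relays, and let $\Theta_v\in\RR[\zeta]^{(s+1)\times q}$, $v\in J$, have degree at most $\mu$. Let $t_v$ be rows of $s$ independent indeterminates. If the determinant with rows $[\,t_v\;\;{-1}\,]\Theta_v$ is a nonzero polynomial, then it remains nonzero after the substitution $t_v=T_v$.

(A2) $G_S$ has full column rank for every $(1+1/s)$-linked set $S$ with $|S|\le r$.

(A3) $h_L$ has full column rank for every linked set $L$ with $|L|\le Q$.
\end{definition}

Condition (A1) says that the codes behave as indeterminates against \emph{all} matrices of low degree. This uniformity is needed because the attackers know the codes. We will use two known results.

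\begin{lemma}[Rado, Lov\'asz \cite{Oxley,Lovasz}]\label{lemRado}
Let $U_1,\ldots,U_q$ be subspaces of a vector space, each spanned by a finite list. Let $p_k$ be the linear combination of the $k$-th list with independent indeterminates as coefficients. Then
\[
\rank(p_1,\ldots,p_q)=\min_{J\subseteq\{1,\ldots,q\}}\Big(\dim\sum_{k\in J}U_k+q-|J|\Big).
\]
\end{lemma}

The formula still holds if one coefficient in each list is set to $-1$, since this only rescales $p_k$ and renames the other indeterminates.

\begin{lemma}[R\'onyai, Babai, Ganapathy \cite{RBG}]\label{lemRBG}
Let $F_1,\ldots,F_d$ be real polynomials of degree at most $D$ in $\kappa$ variables. As $\theta$ ranges over $\RR^\kappa$, the set $\{k:F_k(\theta)=0\}$ takes at most $\binom{dD+\kappa}{\kappa}\le(dD+1)^\kappa$ values.
\end{lemma}

\begin{lemma}\label{lemCodes}
Let $0<\varepsilon<1$ and draw the signs of the codes independently and uniformly. For some
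\[
d=O\big(\kappa\log\kappa+Q\log N+\log(1/\varepsilon)\big),
\]
condition (A1) holds with probability at least $1-\varepsilon/2$.
\end{lemma}
\begin{proof}
Fix $J$, and let $\theta$ collect the at most $\kappa$ real coefficients of the matrices $\Theta_v$. The determinant in (A1) has degree at most $Q$ in $\theta$ and is affine in each row $t_v$. Substitute the codes for its $sq$ indeterminates one at a time, in a fixed order. If (A1) fails at some $\theta$, there is a first step at which the determinant becomes the zero polynomial. Let this step replace $t$ by $T=\sum_{k=1}^d\sigma_k\zeta^k$. We fix the earlier substitutions and count the $T$ for which this can happen at some $\theta$.

Before the step the determinant is $F_0+tF_1\ne0$, and after it $F_0+TF_1=0$. Hence $F_1\neq0$. Choose a monomial in the remaining indeterminates whose coefficient in $F_1$ is nonzero at $\theta$. There are at most $(s+1)^Q$ choices. Its coefficients in $F_0$ and $F_1$ are polynomials $\sum_i\alpha_i(\theta)\zeta^i$ and $\sum_i\beta_i(\theta)\zeta^i$ of degree at most $\Delta$ in $\zeta$, where $\alpha_i$ and $\beta_i$ have degree at most $Q$ in $\theta$. Let $\omega$ be the least index with $\beta_\omega(\theta)\ne0$. There are at most $\Delta+1$ choices for it.

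The coefficient of $\zeta^{\omega+k}$ in $F_0+TF_1=0$ gives, at $\theta$,
\[
\sigma_k\beta_\omega=-\alpha_{\omega+k}-\sum_{j=1}^{k-1}\sigma_j\beta_{\omega+k-j},\qquad 1\le k\le d .
\]
Define polynomials in $\theta$, which do not involve $T$, by
\[
\Phi_k=-\beta_\omega^{k-1}\alpha_{\omega+k}-\sum_{j=1}^{k-1}\Phi_j\,\beta_\omega^{k-1-j}\beta_{\omega+k-j}.
\]
By induction, $\deg\Phi_k\le kQ$ and $\Phi_k(\theta)=\sigma_k\beta_\omega(\theta)^k$. Therefore $\sigma_k=1$ if and only if $\Phi_k-\beta_\omega^k$ vanishes at $\theta$. By Lemma~\ref{lemRBG}, at most $(d^2Q+1)^\kappa$ values of $T$ arise for each monomial and each $\omega$.

The polynomial $T$ is uniform on $2^d$ values and independent of the earlier substitutions. Summing over $J$, the step, the monomial and $\omega$, the failure probability is at most
\[
sQ^2\big((s+1)N\big)^Q(\Delta+1)(d^2Q+1)^\kappa\,2^{-d}.
\]
The factor in front of $2^{-d}$ has logarithm $O(\kappa\log(\kappa d)+Q\log N)$, which gives the claim.
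\end{proof}

\begin{lemma}\label{lemGains}
Fix the codes and let $M=\lceil4sQ(N+1)^Q/\varepsilon\rceil$. Draw each gain independently and uniformly from $M$ equally spaced rational points of its interval. Then (A2) and (A3) hold with probability at least $1-\varepsilon/2$.
\end{lemma}
\begin{proof}
There are at most $2(N+1)^Q$ matrices to consider, and their maximal minors have degree at most $sQ$ in the gains. A nonzero polynomial of that degree vanishes at the random point with probability at most $sQ/M$ \cite{Schwartz}. So it suffices to show that each matrix has full column rank when the gains are indeterminates.

A vector space over $\RR(z^{-1})$ is also a vector space over $\RR(\zeta)$, of $s$ times the dimension, and lifting expresses its elements in coordinates over $\RR(\zeta)$. Let $U_J$ be the column space of $H_J$ and put $u_v=H_va_v$.

If $L$ is linked, the $u_v$, $v\in L$, are independent over $\RR(z^{-1})$ by Lemma~\ref{lemRado}. Thus $h_L$ has full column rank already when all $b_v$ are zero. This settles (A3).

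Let $S$ be $(1+1/s)$-linked and let $W$ be the span of the $u_v$, $v\in S$, over $\RR(z^{-1})$. For $I\subseteq S$, apply Lemma~\ref{lemRado} modulo $U_I$ to the vectors $u_v$, $v\in S\setminus I$. This gives
\[
\dim(U_I+W)=\min_{I\subseteq J\subseteq S}\big(\rho(J)+|S|-|J|\big)\ge|S|+\frac{|I|}{s}.
\]
Fix real values of the $a_v$ that preserve these finitely many ranks. Taking $I=\varnothing$ shows $\dim W=|S|$. Hence the first $s$ vectors in \eqref{eqColumns}, over all $v\in S$, form a basis of $W$ over $\RR(\zeta)$. Modulo $W$, each $U_I$ has dimension at least $|I|$ over $\RR(\zeta)$. The last vector $H_vb_v$ is a combination, with coefficients $b_{v,i,j}$, of a list that spans $U_{\{v\}}$ over $\RR(\zeta)$. By Lemma~\ref{lemRado} these last vectors are independent modulo $W$. This settles (A2).
\end{proof}

\begin{corollary}\label{corDesign}
For every MCN and all $r,s\ge1$, the random design above is admissible with probability at least $1-\varepsilon$. The length $d$, the number $\Delta$ and the bit size of the gains are polynomial in $r$, $s$, $\delta$, $\log N$ and $\log(1/\varepsilon)$.
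\end{corollary}
\begin{proof}
Combine Lemmas \ref{lemCodes} and \ref{lemGains}.
\end{proof}

For $s=1$ and fixed $\varepsilon$ we get $d=O(r^3\delta\log(2r\delta)+r\log N)$. Randomness plays no further role. Condition (A1) will be used only through the following consequence.

\begin{lemma}\label{lemCircuit}
Assume (A1). Let $J$ be a set of at most $Q$ relays, and let $\Theta_v$, $v\in J$, be polynomial matrices of equal size, with $s+1$ rows and degree at most $\mu$. If the rows $[\,T_v\;\;{-1}\,]\Theta_v$, $v\in J$, form a minimal dependent family, then their span contains every row of every $\Theta_v$, $v\in J$.
\end{lemma}
\begin{proof}
The family has rank $|J|-1$. By (A1), applied to its minors, it has the same rank when the codes are replaced by indeterminates. By Lemma~\ref{lemRado} there is $J'\subseteq J$ such that the rows of the $\Theta_v$, $v\in J'$, span a space $U$ of dimension $|J'|-1$. The $|J'|$ members of the family indexed by $J'$ lie in $U$, so they are dependent. By minimality $J'=J$. The family then lies in $U$ and has rank $\dim U$, so it spans $U$.
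\end{proof}

\section{FDI of colluding nodes on MCN\lowercase{s}}\label{secFDI}

We first record how rank conditions act on finite records of data.

\begin{lemma}\label{lemCramer}
Let $M$ be a polynomial matrix of rank $q$ and degree at most $D$. Let $X$ be a polynomial matrix whose rows lie in the row space of $M$. Then $pX=\Lambda M$ for a polynomial matrix $\Lambda$ and a polynomial $p\ne0$ of degree at most $qD$. If $X$ is constant, $\Lambda$ also has degree at most $qD$. Moreover, for every vector $\psi$ of power series,
\[
M\psi\equiv_K0\quad\Longrightarrow\quad X\psi\equiv_{K-qD}0 .
\]
\end{lemma}
\begin{proof}
If $q=0$, take $p=1$ and $\Lambda=0$. Otherwise let $M_0$ be a nonsingular $q\times q$ submatrix of $M$. Let $M_1$ consist of the corresponding rows of $M$, and $X_0$ of the corresponding columns of $X$. Then $X=X_0M_0^{-1}M_1$. Take $p=\det M_0$, and let $\Lambda$ be $X_0\operatorname{adj}M_0$ padded with zero columns. The implication follows because $p$ is an invertible power series times $\zeta^k$ for some $k\le qD$.
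\end{proof}

\begin{definition}\label{defTest}
Relay $v$ is \emph{flagged} by $e$ at horizon $K$ if there is a matrix $\Lambda\in\RR[\zeta]^{(s+1)\times s\ell}$ of degree at most $\nu$ with
\begin{equation}\label{eqTest}
[\,T_v\;\;{-1}\,]\,\Lambda\hat e\equiv_K0\qquad\text{and}\qquad\Lambda\hat e\not\equiv_{K-\Delta}0 .
\end{equation}
\end{definition}

The test uses only $T_v$ and the first $sK$ samples of $e$. Its first condition is a system of $K$ homogeneous linear equations in $(s+1)s\ell(\nu+1)$ real unknowns. The second can be checked on a basis of the solutions. So each test is a Gaussian elimination of polynomial size.

\begin{theorem}\label{thCluster}
Let the echo filters be admissible with period $s$. Consider an attack with support $S$, $|S|\le r$, and let $L$ be the set of relays flagged at horizon $K$.

(i) If $S$ is empty, so is $L$. Otherwise $|L|\le(s+1)|S|-1$.

(ii) If $S$ is $(1+1/s)$-linked, then $L$ contains every relay $v$ with $\hat f_v\not\equiv_{K-\Delta-\nu}0$.
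\end{theorem}
\begin{proof}
If $S$ is empty, then $e=0$ and no relay is flagged. Otherwise put $q=(s+1)|S|\le Q$, the number of columns of $G_S$.

(i) Suppose that $q$ distinct relays $v$ are flagged, with matrices $\Lambda_v$. Put $\Theta_v=\Lambda_vG_S$, which has degree at most $\mu$. Let $R$ be the $q\times q$ matrix with rows $[\,T_v\;\;{-1}\,]\Theta_v$. It has degree at most $d+\mu$, and \eqref{eqLifted} and \eqref{eqTest} give $R\psi_S\equiv_K0$.

For at least one of these relays $v$, all rows of $\Theta_v$ lie in the row space of $R$. This is clear if $R$ is nonsingular. If $R$ is singular, its rows contain a minimal dependent family, and Lemma~\ref{lemCircuit} applies. For such a $v$, Lemma~\ref{lemCramer} gives
\[
\Lambda_v\hat e=\Theta_v\psi_S\equiv_{K-\Delta}0,
\]
which contradicts \eqref{eqTest}.

(ii) By (A2) and Lemma~\ref{lemCramer}, $\Lambda G_S=pI_q$ for some $\Lambda$ and $p\ne0$, both of degree at most $\nu$. For $v\in S$, let $\Lambda_v$ be the block of $s+1$ rows of $\Lambda$ that corresponds to $v$. Then
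\begin{equation}\label{eqExtract}
\Lambda_v\hat e=p\,\psi_v .
\end{equation}
The first condition in \eqref{eqTest} follows from \eqref{eqLifted}. If $\hat f_v\not\equiv_{K-\Delta-\nu}0$, then $p\hat f_v\not\equiv_{K-\Delta}0$, which gives the second.
\end{proof}

If $\rho(J)\ge|J|+1$ for all nonempty $J\subseteq S$ and $|S|\le r$, then $S$ is $(1+1/r)$-linked. One spare stream therefore confines the attack to fewer than $r(r+1)$ suspects, however large $N$ is.

\begin{example}\label{exFrame}
Colluding relays can incriminate honest ones. Let $s=1$, let $S=\{v_1,\ldots,v_k\}$ be doubly linked with $k\le r$, and take any other relays $v'_1,\ldots,v'_{k-1}$. The attackers choose $f_{v_1}\ne0$ and $f_{v_{j+1}}=T_{v'_j}f_{v_j}$. By \eqref{eqExtract}, some $\Lambda$ of degree at most $\nu$ extracts the pair $(pf_{v_j},pf_{v_{j+1}})$ from $e$. So $v'_j$ is flagged for all large $K$, and the bound $2k-1$ of Theorem~\ref{thCluster} is attained.
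\end{example}

It remains to clear the honest relays in $L$. We cannot simply invert $h_L$, because the attackers may incriminate relays whose columns are dependent. We will see that one column can nevertheless be separated from the others, after which the test can be repeated.

\begin{theorem}\label{thExact}
Let the echo filters be admissible with period $s=1$. There is a deterministic algorithm with the following property. For every attack whose support is doubly linked and has at most $r$ elements, and for every $K$, it computes from $e(0),\ldots,e(K-1)$ the values
\[
f_v(k)\qquad\text{for all }v\in\V\text{ and all }k<K-6r\Delta .
\]
It performs at most $N+4r^2$ tests \eqref{eqTest}, and a number of arithmetic operations polynomial in $N,m,\ell,r,\delta,d$ and $K$. For rational data its bit complexity is polynomial as well.
\end{theorem}
\begin{proof}
The algorithm keeps a set $Y$ of unresolved relays, a residual $e$ and a horizon $K$. It starts with $Y=\V$ and repeats the following round until $Y$ is empty.

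\emph{Step 1.} Let $L$ be the set of relays of $Y$ flagged by $e$ at horizon $K$. Decrease $K$ by $\Delta+\nu$. Report $f_v\equiv_K0$ for all $v\in Y\setminus L$, and set $Y=L$.

\emph{Step 2.} Look for $v\in L$ such that $h_v$ is outside the span of the other columns of $h_L$. If there is none, end the round. Otherwise solve the linear system $h_Lf'\equiv_Ke$ and then decrease $K$ by $\Delta$. Report $f_v\equiv_Kf'_v$, replace $e$ by $e-h_vf'_v$, and remove $v$ from $Y$.

\emph{Correctness.} Let $S$ be the support. We claim that at the start of each round all reports made so far are true and
\begin{equation}\label{eqInvariant}
e\equiv_K\sum_{v\in S\cap Y}h_vf_v .
\end{equation}
This holds initially. Given \eqref{eqInvariant}, the tests have the same outcome as for the attack restricted to $S\cap Y$, whose support is doubly linked. By Theorem~\ref{thCluster}(ii), the reports of Step 1 are true and \eqref{eqInvariant} holds after it. By part (i), $|L|\le2r-1$.

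In Step 2 the system has the solution $f_L$, so any solution satisfies $h_L(f'-f_L)\equiv_K0$. Since $h_v$ is outside the span of the other columns, the unit row vector of index $v$ lies in the row space of $h_L$. This matrix has rank less than $Q$ and degree at most $d+\delta$. Lemma~\ref{lemCramer} gives $f'_v\equiv_{K-\Delta}f_v$. So the report is true and \eqref{eqInvariant} is preserved.

\emph{Progress.} We show that each round makes $Y$ smaller. Suppose not. Then $L=Y\neq\varnothing$, and every column of $h_L$ lies in the span of the others. Put $S'=S\cap Y\subseteq L$. By Theorem~\ref{thCluster}(i), $S'$ is nonempty and
\begin{equation}\label{eqSmall}
|L|\le2|S'|-1 .
\end{equation}
Write $G_v=[\,u_v\;\;u'_v\,]$. Then $h_v^\top=[\,T_v\;\;{-1}\,]\Theta_v$, where $\Theta_v$ has the rows $u_v'^{\top}$ and $-u_v^\top$. Every column of $h_L$ belongs to a minimal dependent family of columns. By Lemma~\ref{lemCircuit}, the column space of $h_L$ contains $u_v$ and $u'_v$ for every $v\in L$. Using (A2),
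\[
|L|\ge\rank h_L\ge\rank G_{S'}=2|S'|,
\]
which contradicts \eqref{eqSmall}.

\emph{Cost.} After the first round $|Y|\le2r-1$. Hence there are at most $2r$ rounds and at most $N+4r^2$ tests. Each round decreases $K$ by at most $2\Delta+\nu\le3\Delta$, which gives the stated delay. All other work consists of ranks of univariate polynomial matrices and linear systems of polynomial size. For rational data, the only numbers passed between rounds are samples of $e$ and of the true attack. By \eqref{eqExtract}, those attack samples solve a triangular system formed from the original data. So bit sizes remain polynomial.
\end{proof}

In particular, the algorithm never reports a nonzero sample for an honest relay, and it names each attacker within $6r\Delta$ frames of its first nonzero injection. If all sets of at most $r$ relays are doubly linked, this covers every attack by at most $r$ relays.

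When the attackers have fewer than two independent streams each, exact isolation is still possible under a condition on the whole network.

\begin{corollary}\label{corGeneral}
Let the echo filters be admissible with period $s$. Consider attacks whose support is $(1+1/s)$-linked and has at most $r$ elements. Given the first $sK$ samples of $e$ and the outcome of the $N$ tests, all $\hat f_v$ can be computed modulo $\zeta^{K-(s+2)\Delta}$

(a) by solving one linear system of polynomial size, if all sets of fewer than $(s+1)r$ relays are linked;

(b) by solving at most $(3s+3)^r$ such systems, if all sets of at most $2r$ relays are linked.
\end{corollary}
\begin{proof}
Let $L$ be the flagged set and $K'=K-\Delta-\nu$. By Theorem~\ref{thCluster}, $|L|<Q$ and $\hat f_v\equiv_{K'}0$ outside $L$. In case (a) take $J=L$. In case (b) let $J$ run over the subsets of $L$ of size $\min(r,|L|)$; there are at most $\binom Qr\le(3s+3)^r$ of them. The system $h_Jf'\equiv_{K'}\hat e$ is solvable whenever $J\supseteq S\cap L$. Take any $J$ for which it is solvable and any solution $f'$, extended by zero. The set $J'=J\cup(S\cap L)$ is linked and has at most $Q$ elements, and $h_{J'}(f'-\hat f)_{J'}\equiv_{K'}0$. By (A3) and Lemma~\ref{lemCramer}, $f'\equiv_{K'-s\Delta}\hat f$.
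\end{proof}

\section{Weakening the linking conditions}\label{secLimits}

In this section the $g_{v,i}$ in \eqref{eqInjection} are \emph{general filters}: any finite-dimensional, linear, periodic, causal filters with causal inverses. Echo filters and nonzero constant gains are special cases. After lifting with a common period, each is a rational matrix.

\begin{lemma}\label{lemNull}
If $\rho(J)<|J|$, then for any general filters there is a nonzero attack with support in $J$ and zero residual.
\end{lemma}
\begin{proof}
Let $s'$ be the period. The lifted map from attacks on $J$ to residuals has $s'|J|$ columns, which lie in a space of dimension $s'\rho(J)$. It therefore has a nonzero polynomial vector in its kernel.
\end{proof}

If $|J|\le2r$, such an attack is the difference of two distinct attacks, each by at most $r$ relays, with the same residual. So the hypothesis of Corollary~\ref{corGeneral}(b) is necessary for reconstructing all attacks by $r$ relays. When each of $N\ge2r$ relays routes all sensing streams, it reads $\ell\ge2r$. Theorem~\ref{thExact} applies under this same inequality.

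Call $S'$ a \emph{twin} of $S$ if the two sets are disjoint and there is a bijection $v\mapsto v'$ from $S$ to $S'$ with $\phi(v')=\phi(v)$. Inserting one more hop after each relay of $S$ creates a twin, and does not change $\rho$ on subsets of $S$.

\begin{proposition}\label{propTwins}
Let $S$ have a twin $S'$. There are general filters for which the residual determines the attack, among all attacks with support in $S$ or in $S'$, if and only if $S$ is doubly linked.
\end{proposition}
\begin{proof}
The matrices $H_v$ and $H_{v'}$ have the same column space. If $S$ is doubly linked, so is $S'$, and Corollary~\ref{corDesign} and Theorem~\ref{thExact} apply with $r=|S|$. Otherwise $\rho(J)<2|J|$ for some $J\subseteq S$. Let $J'\subseteq S'$ be its image. Then $\rho(J\cup J')=\rho(J)<|J\cup J'|$. The attack given by Lemma~\ref{lemNull} is the difference of an attack on $J$ and an attack on $J'$, which are distinct and have the same residual.
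\end{proof}

Thus double linking is the weakest sufficient condition that refers only to the plant and to the streams routed by the attackers. Next we show that the cluster in Theorem~\ref{thCluster} cannot be much smaller.

\begin{proposition}\label{propCluster}
Let $s\ge2$ divide $r$. Consider an MCN with $\ell=r+r/s$ outputs and $N\ge2sr$ relays, each routing all sensing streams, so that every set of at most $r$ relays is $(1+1/s)$-linked. For any general filters there is a residual $e$ such that more than $sr/2$ relays each belong to the support of some attack by at most $r$ relays that produces $e$.
\end{proposition}
\begin{proof}
Let $Z$ be the union of the supports of all attacks by at most $r$ relays with zero residual. If $|Z|>sr/2$, take $e=0$. Otherwise choose disjoint sets $S_1,\ldots,S_s$ of $r$ relays outside $Z$, and require that attacks on these sets all give the same residual. This imposes $(s-1)\ell=sr-r/s$ signal equations on $sr$ unknown signals. After lifting there are more unknowns than equations, so there is a nonzero solution.

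The common residual $e$ is nonzero, since otherwise one of the supports would meet $Z$. Hence the $s$ supports $S'_j\subseteq S_j$ are nonempty. For $i\neq j$, the difference of attacks $i$ and $j$ has zero residual and support $S'_i\cup S'_j$ outside $Z$. Therefore $|S'_i|+|S'_j|>r$. Averaging over pairs gives $\sum_j|S'_j|>sr/2$.
\end{proof}

If the support is merely linked, the cluster size cannot be bounded in terms of $r$: any one of $N$ relays in series on a single stream can imitate any other. The problem also becomes computationally hard.

\begin{proposition}\label{propHard}
It is NP-hard to decide whether a finite record of the residual is produced by an attack with a linked support of at most $r$ relays. This holds however general filters are assigned to the MCNs.
\end{proposition}
\begin{proof}
Deciding whether a rational vector $\beta$ is a combination of at most $r$ columns $B_v$ of a rational matrix $B$ is NP-complete \cite[problem MP5]{GJ}. Take the plant $B/(z-1)$. Give each actuation stream one relay of its own, use no other relays, and give all streams of each network the same weights and delays. Then $H_v=\pi B_v$ for a common scalar polynomial $\pi\ne0$. Let $\pi_kz^{-k}$ be its first nonzero term. For any attack the residual vanishes before time $k$, and
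\[
e(k)=\pi_k\sum_v\gamma_vf_v(0)B_v,
\]
where $\gamma_v\ne0$ is the direct gain at time $0$ of the filter of $v$. A combination with as few columns as possible uses independent columns, and these correspond to a linked set. So the record $(0,\ldots,0,\pi_k\beta)$ has an explanation of the required kind exactly when $\beta$ is a combination of at most $r$ columns.
\end{proof}

Some limitations remain. Filters that act on each stream separately cannot remove Assumption~\ref{assCommon}: a relay that alters its streams independently can cancel the $g_{v,i}$, and the negative result in Section VI of \cite{DDS} then applies. We do not know whether the exponential factor in Corollary~\ref{corGeneral}(b) can be avoided, nor how to certify efficiently that a given design is admissible. Finally, the tests \eqref{eqTest} are exact rank computations, and we prove nothing about their behavior under measurement noise. A quantitative version of (A1) would be a first step toward noisy data.

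\end{document}
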